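\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{{\rm I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quantized Surrogate Consensus (QSC): A Hessian Rank Determines the Leakage of Nonlinear Distributed Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a network computes an average, colluding nodes learn one number about each component of honest nodes, and they need not learn more. We extend this law to arbitrary real-analytic aggregation functions. If a function is computed to accuracy $\eps$, the least information that two connected sides of a network must together disclose is $(\rho+o(1))\log(1/\eps)$, where $\rho$ is the rank of the bordered mixed Hessian across the cut. The lower bound holds for all interactive randomized protocols. It is attained for every function by quantized surrogate consensus (QSC), in which the nodes agree on low-dimensional substitutes for their data, to only half the required number of digits. The same formula gives the two-party communication complexity. Thus the classical rank bounds, which can be far from tight for exact computation, become tight when bits are counted. We also identify the functions that leak no more than an average, to first order. On every 2-connected network with at least four nodes, they are exactly those that locally solve a scalar distributed optimization problem. Every other function leaks at least $3/2$ times as much. Finally, for generic functions, one protocol that does not know the colluding nodes attains the bound on all such cuts at once.
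\end{abstract}

\section{Introduction}

Networks of devices are often asked to compute a statistic of data that no device wants to disclose. If there is no trusted party, no honest majority and no computational assumption, some disclosure beyond the statistic may be unavoidable. A protocol can only be judged once this unavoidable part is known.

For the average it is known. Li, Gundersen, Lopuha\"a-Zwakenberg and Heusdens \cite{adqsp} show that corrupt nodes always learn the sum of each connected component of honest nodes (see also \cite{beimel}). They call this the redefined ideal world, and they reach it by combining subspace perturbation \cite{subspace} with adaptive differential quantization. Their argument depends on additivity. This leaves two questions. What replaces one number per component when the function is nonlinear? And which functions can be computed as privately as the average?

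Existing answers are partial. Yu et al.\ \cite{yu} derive unavoidable leakage for maxima, medians and related order statistics. On finite domains, perfect privacy has been characterized for Boolean functions \cite{ck} and for two parties \cite{kush}, and the additional information needed by other functions has been studied since \cite{bcko}. These results do not give the leakage of a smooth function such as a variance.

For smooth functions, the closest work counts real-valued messages. Abelson \cite{abelson} bounds their number from below by the rank of a mixed Hessian, and bordered versions of this bound are used in mechanism design \cite{chen,hr}. These bounds require the messages to be smooth functions of the data, so they do not cover quantization or modular secret sharing. They can also be far from tight. For one entry of the inverse of a sum of two $m\times m$ matrices the rank is $O(m)$, while Luo and Tsitsiklis \cite{lt} show that a class of exact algebraic protocols needs $\Omega(m^2)$ messages. Iterative refinement is known to save bits for particular problems, such as convex optimization and regression \cite{tl,ghadiri}. We know of no earlier matching bounds for a general function.

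\subsection{Paper contribution}

We associate an integer $\rho$, the interaction rank, with a function and two sets of nodes. The main results are the following.
\begin{enumerate}
\item Every protocol with accuracy $\eps$ leaks at least $(\rho-o(1))\log(1/\eps)$ about the two sets together (Theorem~\ref{thm:lower}).
\item For every analytic function, \emph{quantized surrogate consensus (QSC)} attains this bound (Theorem~\ref{thm:qsc}). This determines the leading term of the leakage, and of the two-party communication cost (Corollary~\ref{cor:exact}).
\item On a 2-connected network with at least four nodes, the leakage of the average is attainable if and only if the function is locally of the form $\arg\min_c\sum_iF_i(s_i,c)$ (Theorem~\ref{thm:ideal}). In this sense distributed optimization, the framework of \cite{adqsp,subspace}, contains every analytic scalar function that has an ideal protocol.
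\item For generic functions, a single protocol is optimal simultaneously on every cut with connected sides (Theorem~\ref{thm:universal}).
\end{enumerate}

\subsection{Outline and Notation}

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:imp} states the impossibility results. Section~\ref{sec:qsc} constructs QSC and Section~\ref{sec:perf} analyzes it. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}. The longer proofs are in the appendices.

Logarithms are natural. For a set $\K$ of nodes, $s_\K$ is its data and $f_\K$ is the derivative of $f$ with respect to $s_\K$, viewed as a row vector. The second derivative of $f$ is the symmetric bilinear form $M(\cdot,\cdot)$. A vector belonging to some of the nodes is padded with zeros when needed. Constants in $O(\cdot)$ never depend on $\eps$.

\section{Preliminaries}\label{sec:pre}

\subsection{Privacy-preserving distributed aggregation}

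Let $\G=(\V,\mathcal E)$ be a connected graph with $n\ge2$ nodes. Node $i$ holds $s_i\in[0,1]^{d_i}$, a realization of $S_i$. Put $d_\K=\sum_{i\in\K}d_i$ and $D=d_\V$. All nodes want the real number $f(s_1,\dots,s_n)$.

\begin{assumption}
The $S_i$ are independent and have densities with finite differential entropy.
\end{assumption}

\begin{assumption}
The function $f$ is real-analytic on a connected open neighborhood of $[0,1]^D$, and no $f_i$ vanishes identically.
\end{assumption}

A set of nodes is \emph{connected} if it induces a connected subgraph. A \emph{bond} is a partition of $\V$ into two nonempty connected sets.

\subsection{Adversary model}

Nodes communicate in rounds over secure channels along the edges. They have independent private randomness and may use public randomness. A message is any measurable function of what its sender knows, and may be real-valued. The number of rounds is unrestricted. To \emph{publish} a message is to flood it to all nodes.

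The adversary is passive and computationally unbounded. If it corrupts $\V_c$, its view $\cO_{\V_c}$ consists of the data and randomness of these nodes and all messages they send or receive. The components of $\G-\V_c$ are the \emph{honest components}.

We use the standard \emph{rectangle property}. Divide the nodes into groups, and call the data and private randomness of a group its state. Given the public randomness and all messages exchanged between groups, the states are independent. This holds by induction, because each new message depends only on earlier messages and on one state.

\subsection{Performance evaluation and corresponding metrics}

\subsubsection{Output accuracy}
A protocol is \emph{$\eps$-accurate} if every node outputs some $Y_i$ with $\E(Y_i-f(S))^2\le\eps^2$. Our protocols have error at most $\eps$ on every input. It suffices to achieve error $O(\eps)$, since rescaling $\eps$ changes none of our bounds.

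\subsubsection{Privacy}
The leakage of a nonempty proper subset $\K\subset\V$ is
\begin{align}
L(\K)=\I(S_\K;\cO_{\V\setminus\K}).
\end{align}
By the rectangle property, only the public randomness and the messages crossing the boundary of $\K$ matter here. If $\K$ is an honest component, the adversary sees all of them, and the honest components are independent given its view. Hence
\begin{align}\label{eq:add}
\I(S_{\V\setminus\V_c};\cO_{\V_c})=\sum_{\text{honest components }\K}L(\K).
\end{align}

Given a family of sets $\K$, we call the \emph{exponents} $(\lambda_\K)$ \emph{achievable} if, for every $\eta>0$ and all sufficiently small $\eps$, one $\eps$-accurate protocol satisfies
\begin{align}
L(\K)\le(\lambda_\K+\eta)\log(1/\eps)
\end{align}
for every $\K$ in the family. An exponent counts how many numbers are disclosed at the precision of the output. A trusted party that announces the rounded value of $f$ discloses one. So does each component in the redefined ideal world of \cite{adqsp}. We therefore call $f$ \emph{ideal on $\G$} if exponent $1$ is achievable for all connected proper subsets simultaneously. This notion ignores terms of order $o(\log(1/\eps))$.

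\subsection{Additive secret sharing}\label{sec:share}

Suppose node $i$ holds $z_i\in\Z_q$. The endpoints of each edge agree on a fresh uniform mask, which one adds and the other subtracts. The resulting values $z_i'$ have the same total as the $z_i$.

Let $\K$ be connected, and fix the $z_i$ and the masks on all edges not inside $\K$. The masks on a spanning tree of $\K$ make $(z_i')_{i\in\K}$ uniform among the vectors with the prescribed sum. So if the $z_i'$ are published, the view of $\V\setminus\K$ can be generated from its own inputs and $\sum_{i\in\K}z_i \bmod q$. We call this well-known procedure a \emph{secure sum}; it is analyzed in \cite{adqsp}.

\section{Problem analysis and impossibility results}\label{sec:imp}

\subsection{The interaction rank}

For disjoint nonempty $\K,\K'\subset\V$, define
\begin{align}\label{eq:rank}
\rho(\K,\K')=\max_s\ \operatorname{rank}
\begin{bmatrix}0&f_{\K'}(s)\\[2pt] f_\K(s)^\top&\dfrac{\partial^2f(s)}{\partial s_\K\,\partial s_{\K'}}\end{bmatrix}.
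\end{align}
By analyticity, the maximum is attained on an open set of full measure. Where $f_\K$ and $f_{\K'}$ are nonzero, row and column operations show that the rank of this matrix equals
\begin{align}\label{eq:kernel}
2+\operatorname{rank}\big(M|_{\ker f_\K\times\ker f_{\K'}}\big).
\end{align}
Thus $\rho\ge2$, with equality for the average. The excess $\rho-2$ counts the interactions between those changes of $s_\K$ and of $s_{\K'}$ that separately leave $f$ unchanged to first order.

\subsection{Impossibility result I: No protocol leaks less than the interaction rank}

\begin{theorem}\label{thm:lower}
For disjoint nonempty $\K,\K'\subset\V$, every $\eps$-accurate protocol satisfies
\begin{align}\label{eq:lower}
L(\K)+L(\K')\ge\big(\rho(\K,\K')-o(1)\big)\log(1/\eps).
\end{align}
The term $o(1)$ does not depend on the protocol or the graph.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
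\end{proof}

The proof is a discrepancy argument; for the use of discrepancy against information cost on finite domains, see \cite{bw}. Here the discrepancy estimate comes from H\"ormander's theorem on oscillatory integrals \cite{hormander}.

\subsection{Impossibility result II: Only distributed optimization has an ideal world}

\begin{theorem}\label{thm:ideal}
Let $\G$ be 2-connected with $n\ge4$. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $f$ is ideal on $\G$.
\item[(b)] Every bond has interaction rank $2$.
\item[(c)] Near every point $s^\circ$ at which all $f_i$ are nonzero,
\begin{align}\label{eq:argmin}
f(s)=\arg\min_c\sum_{i\in\V}F_i(s_i,c),
\end{align}
where $c$ ranges over an open interval around $f(s^\circ)$ and the $F_i$ are smooth with $\partial_c^2F_i>0$.
\end{enumerate}
If these conditions fail, every $\eps$-accurate protocol has $L(\K)\ge(3/2-o(1))\log(1/\eps)$ for some connected $\K$.
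\end{theorem}
\begin{proof}
See Appendix~\ref{app:ideal}.
\end{proof}

Condition (c) does not involve the graph, so a ring and a complete network have the same ideal functions. The step from (b) to (c) is a level-set version of the separability theorems of Leontief \cite{leontief} and Gorman \cite{gorman}.

Both hypotheses on $\G$ are needed. With scalar data, every $f$ is ideal on a star, since the center can collect the rounded data and announce the result. With scalar data every $f$ is also ideal on a triangle, by Theorem~\ref{thm:universal} below.

\section{Proposed QSC protocol}\label{sec:qsc}

Let $\K_1,\dots,\K_k$, $k\ge2$, be disjoint connected sets with union $\cH$. They may be the sides of a bond, or the honest components of a coalition. Each set collects its data $x_j=s_{\K_j}$ at one of its nodes over internal edges, and then acts as one party. The nodes outside $\cH$ publish their data $r$, which we treat as a parameter and usually suppress. The index $-j$ stands for $\cH\setminus\K_j$, and
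\begin{align*}
\rho_j=\rho(\K_j,\cH\setminus\K_j).
\end{align*}

A small rank does not mean that a party can compress its data in advance: which features of $x_j$ matter may depend on the data of the others. QSC finds these features by a fixed-point iteration. It has two building blocks.

\subsection{Adaptive differential quantization}

The first block is the shrinking quantizer used in \cite{adqsp,schellekens}; a similar device appears in \cite{tl}. We need the fact that it wastes almost no bits on a strong contraction.

\begin{lemma}\label{lem:zoom}
Let $0<\gamma\le1/4$. Let $T$ be $\gamma$-Lipschitz in the maximum norm on $\{\|y\|_\infty\le2R\}$, with $\|T(0)\|_\infty\le R/2$. Then $T$ has a fixed point $y^*$ with $\|y^*\|_\infty\le2\|T(0)\|_\infty$. Put $R_t=(2\gamma)^tR$, $y^{(0)}=0$ and
\begin{align}\label{eq:zoom}
y^{(t+1)}=y^{(t)}+Q^{(t)}\big(T(y^{(t)})-y^{(t)}\big),
\end{align}
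where $Q^{(t)}$ applies to each coordinate a centered uniform quantizer with $\lceil2/\gamma\rceil$ cells of width $2\gamma R_t$. Then $\|y^{(t)}-y^*\|_\infty\le R_t$ for all $t$.
\end{lemma}
\begin{proof}
The first claim is the contraction principle. If $y^{(t)}$ is within $R_t$ of $y^*$, then $T(y^{(t)})$ is within $\gamma R_t$ of $y^*$ and within $2R_t$ of $y^{(t)}$. So the quantizer does not overload, and it adds an error of at most $\gamma R_t$.
\end{proof}

Reducing the error from $R$ to $R'$ therefore costs, per coordinate,
\begin{align}\label{eq:cost}
\beta(\gamma)\log\frac R{R'}+O(1)\ \text{nats},\quad
\beta(\gamma)=\frac{\log\lceil2/\gamma\rceil}{\log(1/(2\gamma))},
\end{align}
and $\beta(\gamma)\to1$ as $\gamma\to0$.

\subsection{Surrogate data}

The second block replaces $x_j$ by a surrogate with only $\rho_j-1$ coordinates. Call a point \emph{regular} if all $f_i$ are nonzero there and the $k$ ranks $\rho_j$ are attained there. Regular points form an open set of full measure.

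\begin{proposition}\label{prop:sur}
Let $(x^\circ,r^\circ)$ be regular. There are affine coordinates $x_j=(\sigma_j,\nu_j)$ centered at $x_j^\circ$, with $\sigma_j\in\R^{\rho_j-1}$, and smooth maps $\Gamma_j(y,\nu_j;r)\in\R^{\rho_j-1}$ defined near $(0,0;r^\circ)$, where $y=(y_1,\dots,y_k)$, with the following properties.
\begin{enumerate}
\item $\Gamma_j(y,0;r)=y_j$.
\item Let $\hat y$ be the point whose $j$-th block is $(y_j,0)$. If $\sigma_j=\Gamma_j(y,\nu_j;r)$ for all $j$, then there are scalars $\tau_j$ such that, for all $j$,
\begin{align}
f(x)&=f(x_j,\hat y_{-j})=f(\hat y),\label{eq:value}\\
f_{-j}(x_j,\hat y_{-j})&=\tau_j\,f_{-j}(\hat y).\label{eq:slope}
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sur}.
\end{proof}

The proof divides the level sets of $f$ into product sets. Such decompositions are central in \cite{hr}; ours is formed by Cauchy characteristics \cite{eds}. The point of the proposition is that party $j$ can check its own equation $\sigma_j=\Gamma_j(y,\nu_j)$ without knowing the data of the others.

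\subsection{Details of the proposed approach}

The surrogate is the fixed point of the map
\begin{align}\label{eq:T}
T_j(y)=y_j+\sigma_j-\Gamma_j(y,\nu_j).
\end{align}
This map is constant when $\nu=0$, so it is an arbitrarily strong contraction when the data are close to $x^\circ$.

Computing the surrogate to precision $\eps$ would give party $j$ the exponent $\rho_j-1$, almost twice the target. We stop at precision $\sqrt\eps$, at a public point $z^0$. By \eqref{eq:slope}, the remaining error in $f$ depends to first order on just one scalar per party. These scalars are removed by a second iteration. Choose vectors $e_j$ with $f_j(x^\circ,r^\circ)e_j=1$. For $a\in\R^k$ put $z_j(a)=z_j^0+a_je_j$ and
\begin{align}\label{eq:T2}
T'_j(a)=a_j+f\big(x_j,z_{-j}(a)\big)-f\big(z(a)\big).
\end{align}
Party $j$ can again evaluate its own coordinate. Algorithm~\ref{alg} lists the steps. The grid and the base points are fixed in advance and do not depend on $\eps$; they are chosen in Appendix~\ref{app:qsc}.

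\begin{algorithm}[t]
\caption{Quantized surrogate consensus}\label{alg}
\begin{enumerate}
\item \emph{Localization.} Each party publishes the cell of a fixed grid that contains its data. If no base point is assigned to the joint cell, the parties publish their data to precision $\eps$, evaluate $f$ and stop.
\item \emph{Surrogate phase.} Run \eqref{eq:zoom} for the map \eqref{eq:T} until $R_t\le\sqrt\eps$. Party $j$ publishes its $\rho_j-1$ quantized differences in each round. Let $z^0=\hat y^{(t)}$.
\item \emph{Correction phase.} Run \eqref{eq:zoom} for the map \eqref{eq:T2}, from a radius of order $\sqrt\eps$ until $R_t\le\eps$. Party $j$ publishes one quantized difference in each round.
\item Output $f(z(a))$, where $a$ is the last iterate.
\end{enumerate}
\end{algorithm}

\section{Information-theoretical analysis of the proposed approach}\label{sec:perf}

\subsection{QSC attains the interaction rank}

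\begin{theorem}\label{thm:qsc}
For every $\eta>0$, the parameters of Algorithm~\ref{alg} can be chosen so that, for small $\eps$, its error is $O(\eps)$ on every input and party $j$ publishes at most $(\rho_j/2+\eta)\log(1/\eps)$ nats in expectation. In particular, the exponents $\lambda_{\K_j}=\rho_j/2$ are achievable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:qsc}.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $\K,\K'$ be disjoint nonempty connected sets. With the infimum taken over all $\eps$-accurate protocols,
\begin{align}\label{eq:exact}
\lim_{\eps\to0}\ \frac{\inf\,[L(\K)+L(\K')]}{\log(1/\eps)}=\rho(\K,\K').
\end{align}
For $n=2$, the least expected number of bits exchanged by an $\eps$-accurate protocol is $(\rho+o(1))\log_2(1/\eps)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:qsc} for $k=2$. For $n=2$, the sum $L(\{1\})+L(\{2\})$ is the information about the data in the transcript, given the public randomness. It is at most the expected length of the transcript in a prefix-free code. In the other direction QSC sends only quantizer indices, and we may take $2/\gamma$ to be a power of two.
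\end{proof}

By \eqref{eq:add}, formula \eqref{eq:exact} gives the least leakage to any coalition that leaves two honest components. For the average it gives two numbers, in agreement with the two component sums of \cite{adqsp}.

\subsection{One protocol for all coalitions}

QSC is designed for a given family of sets. The half-precision idea also gives a protocol that does not need to know them.

\begin{theorem}\label{thm:universal}
For every $f$ and $\G$, the exponents
\begin{align}\label{eq:universal}
\lambda_\K=\tfrac12\big(\min\{d_\K,D-d_\K\}+1\big)
\end{align}
are achievable for all connected proper subsets $\K$ simultaneously.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

Call $f$ \emph{generic} if the matrix in \eqref{eq:rank} attains full rank for every bond. Adding almost any quadratic polynomial makes a function generic, since this varies its gradient and Hessian at a point freely. For generic $f$, \eqref{eq:universal} gives
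\begin{align*}
\lambda_\K+\lambda_{\V\setminus\K}=\rho(\K,\V\setminus\K)
\end{align*}
on every bond. So one protocol meets all these instances of Theorem~\ref{thm:lower} with equality.

The protocol applies honest-majority computation to half of the digits of the data, in such a way that the damage is limited when the majority is corrupt. Fallback guarantees of this kind, for finite functions, are the subject of \cite{hikr}.

\section{Examples}\label{sec:ex}

\subsection{Weighted average}
Let node $i$ hold a value $v_i$ and a private weight $w_i\in[1,2]$. Secure sums of the numerator and denominator of $\sum w_iv_i/\sum w_i$ disclose two numbers per component. But the ratio minimizes $\sum w_i(c-v_i)^2$, so one number suffices.

\subsection{Variance}
Let $f=\sum_i(s_i-\bar s)^2$, where $\bar s$ is the average. Across a bond with at least two nodes on each side, the mixed Hessian is a nonzero multiple of the all-ones matrix, and \eqref{eq:kernel} gives $\rho=3$. Hence the variance is not ideal on a graph with such a bond. To attain exponent $3/2$, compute an approximation $c$ of $\bar s$ to precision $\sqrt\eps$ by one secure sum. Then compute $\sum_i(s_i-c)^2=f+O(\eps)$ by another. This shows that the constant $3/2$ in Theorem~\ref{thm:ideal} cannot be raised.

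\subsection{An entry of a matrix inverse}
Let two nodes hold $m\times m$ matrices $X_1,X_2$ near the identity. Put $Z=X_1+X_2$ and $f=(Z^{-1})_{11}$, as in \cite{lt}. Let $u$ be the first column and $v^\top$ the first row of $Z^{-1}$. The derivative of $f$ in the direction $A$ is $-v^\top Au$, and
\begin{align*}
M(A,B)=v^\top AZ^{-1}Bu+v^\top BZ^{-1}Au.
\end{align*}
On the kernel of the derivative, $(Au,A^\top v)$ ranges over $v^\perp\times u^\perp$. The matrix $Z^{-1}$ pairs these two spaces nondegenerately when $f\ne0$. Thus $\rho=2+2(m-1)=2m$. Although each node holds $m^2$ numbers, the leakage and the communication cost are both $(2m+o(1))\log(1/\eps)$ nats.

\section{Conclusion}\label{sec:con}

The leakage of an analytic aggregation function across a bond is, to first order, its interaction rank times the number of digits of the output. Differential quantization of surrogate data attains this value. On 2-connected networks with at least four nodes, the functions that are as private as the average are exactly the local solutions of scalar distributed optimization problems.

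All results are asymptotic in $\eps$ for a fixed function and network, and concern one real output. With three or more honest components, Theorems~\ref{thm:lower} and~\ref{thm:qsc} need not match. We have shown that all bonds can be served optimally by one protocol for generic functions and for those of Theorem~\ref{thm:ideal}. Whether this holds for every function is left open.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following estimate \cite{hormander}, \cite[Ch.~IX]{stein}. Let $\Phi(\xi,\zeta)$ be a smooth real function that depends smoothly on a parameter. Suppose that $\partial_\xi\partial_\zeta\Phi$ has rank at least $\rho$ at some point and parameter value. Then there is a constant $C$ such that
\begin{align}\label{eq:hor}
\Big|\iint e^{\mathrm i\lambda\Phi}\varphi(\xi)\psi(\zeta)\,d\xi\,d\zeta\Big|
\le C\lambda^{-\rho/2}\|\varphi\|_2\|\psi\|_2
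\end{align}
for all $\lambda\ge1$, all nearby parameter values, and all $\varphi,\psi$ supported near that point. The references treat $\xi,\zeta\in\R^\rho$. The stated form follows by freezing the variables outside a nonsingular minor and integrating over them with the Cauchy--Schwarz inequality.

\emph{Step 1: Reduction to product densities.}
Put $\rho=\rho(\K,\K')$, $U=S_\K$ and $V=S_{\K'}$. Divide the nodes into $\K$, $\K'$ and the rest. Let $\cT$ consist of the public randomness, the messages between these groups, and the state of the third group. The states of $\K$ and $\K'$ are independent given $\cT$. Moreover, $\cT$ is a function of $\cO_{\V\setminus\K}$, and also of $\cO_{\V\setminus\K'}$.

We may assume that both leakages are finite. Then $U$ and $V$ have conditional densities $\pi_1$ and $\pi_2$ given $\cT$, and
\begin{align}\label{eq:dens}
L(\K)+L(\K')\ge h(U)+h(V)+\E J,
\end{align}
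where $h$ is differential entropy and $J=\log(\pi_1(U)\pi_2(V))$.

Let $Y$ and $Y'$ be the outputs of a node in $\K$ and a node in $\K'$. They are independent given $\cT$, so
\begin{align*}
\E\operatorname{Var}(Y|\cT)\le\E(Y-Y')^2\le4\eps^2.
\end{align*}
Hence $\hat c=\E[Y|\cT]$ satisfies $\E(f(S)-\hat c)^2\le9\eps^2$.

\emph{Step 2: A local estimate.}
Let $s^\circ$ attain the maximum in \eqref{eq:rank}, and let $r$ denote the data of the third group. We add one scalar variable on each side, a device familiar from the theory of Radon transforms \cite[Ch.~XI]{stein}:
\begin{align*}
\Phi\big((\alpha,u),(\alpha',v)\big)=\alpha\alpha'\,\big(f(u,v,r)-c\big).
\end{align*}
The parameter is $(r,c)$. At $s^\circ$, with $\alpha=\alpha'=1$ and $c=f(s^\circ)$, the mixed Hessian of $\Phi$ is the matrix in \eqref{eq:rank}.

Let $w(x)=\E\cos(\alpha\alpha'x)$, with $\alpha,\alpha'$ independent and uniform on a short interval $[1,1+b]\subseteq[1,2]$. Then $w(x)\ge1-8x^2$. Let $B=B_1\times B_2\times B_3$ be a closed box in a small enough neighborhood of $s^\circ$. By \eqref{eq:hor},
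\begin{align}\label{eq:local}
&\iint w\big(\lambda(f(u,v,r)-c)\big)\varphi(u)\psi(v)\,du\,dv\nonumber\\
&\qquad\le C\lambda^{-\rho/2}\|\varphi\|_2\|\psi\|_2
\end{align}
for all $r\in B_3$, all $c\in f(B)$, and all real $\varphi,\psi$ supported in $B_1,B_2$.

\emph{Step 3: The densities are large.}
Fix a value of $\cT$ with $r\in B_3$. Let $c$ be the point of the interval $f(B)$ closest to $\hat c$, so that $|f-c|\le|f-\hat c|$ on $B$. For $i,j\in\Z$ put
\begin{align*}
A_i&=\{u\in B_1:e^i\le\pi_1(u)<e^{i+1}\},\\
A'_j&=\{v\in B_2:e^j\le\pi_2(v)<e^{j+1}\},
\end{align*}
and let $P_i,P'_j$ be their conditional probabilities. Apply \eqref{eq:local} to $\varphi=\pi_11_{A_i}$ and $\psi=\pi_21_{A'_j}$. The right side is at most
\begin{align*}
C\lambda^{-\rho/2}e^{1+(i+j)/2}\sqrt{P_iP'_j}.
\end{align*}
For each integer $l$, the Cauchy--Schwarz inequality gives $\sum_{i+j=l}\sqrt{P_iP'_j}\le1$. Sum over $i+j\le t$, use $1\le w(x)+8x^2$, and average over $\cT$. This yields
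\begin{align}\label{eq:tail}
\Pr(S\in B,\ J\le t)\le C'\lambda^{-\rho/2}e^{t/2}+72\lambda^2\eps^2.
\end{align}

Fix $\eta\in(0,1/2)$, and take $\lambda=\eps^{-(1-\eta)}$ and $t=(1-2\eta)\rho\log(1/\eps)$. The right side of \eqref{eq:tail} becomes $C'\eps^{\eta\rho/2}+72\eps^{2\eta}$, which tends to zero. The points of maximal rank form an open set of probability one, so finitely many boxes $B$ cover probability at least $1-\eta$. Therefore $\Pr(J>t)\ge1-\eta-o(1)$.

The pair $(U,V)$ lies in a cube of volume one, and $x\log(1/x)\le1/e$. So the negative part of $J$ has expectation at most $1/e$, and
\begin{align*}
\E J\ge(1-\eta-o(1))\,t-1/e.
\end{align*}
Inserting this in \eqref{eq:dens} and letting $\eta\to0$ proves \eqref{eq:lower}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sur}}\label{app:sur}

We work near the regular point with $r$ fixed. Everything below depends smoothly on $r$. Define
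\begin{align*}
N_j&=\{a\in\ker f_j: M(a,b)=0\ \ \forall b\in\ker f_{-j}\},\\
N_{-j}&=\{b\in\ker f_{-j}: M(a,b)=0\ \ \forall a\in\ker f_j\}.
\end{align*}
By \eqref{eq:kernel} these spaces have constant dimension, so they vary smoothly with $x$. The codimension of $N_j$ in the space of $x_j$ is $\rho_j-1$.

\emph{Step 1: The distribution $N=\bigoplus_jN_j$ is involutive.}
Let $\theta_j=f_j\,dx_j$, and let
\begin{align*}
E_j=\ker\theta_j\cap\ker df=\ker f_j\oplus\ker f_{-j}.
\end{align*}
For vector fields $\xi,\zeta$ in $E_j$ we have $df([\xi,\zeta])=0$ and
\begin{align*}
\theta_j([\xi,\zeta])=-d\theta_j(\xi,\zeta)=M(\xi_j,\zeta_{-j})-M(\zeta_j,\xi_{-j}).
\end{align*}
Hence a field $\xi$ in $E_j$ satisfies $[\xi,E_j]\subseteq E_j$ if and only if it lies in $N_j\oplus N_{-j}$. By the Jacobi identity, such fields are closed under brackets.

For $l\ne j$ we have $\ker f_j\subseteq\ker f_{-l}$, and so $N_l\subseteq N_{-j}$. It follows that
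\begin{align*}
N=\bigcap_j\,(N_j\oplus N_{-j}).
\end{align*}
Thus the fields in $N$ are closed under brackets too.

\emph{Step 2: The leaves are products.}
Let $\nu_j$ be coordinates along $N_j(x^\circ,r^\circ)$, and let $\sigma_j$ be coordinates along a complement. Near the base point, $N_j$ is the graph of a linear map $A_j(x)$. So $N$ is given by the system
\begin{align}\label{eq:pfaff}
d\sigma_j=A_j(x)\,d\nu_j,\qquad j=1,\dots,k.
\end{align}
By the Frobenius theorem, for every small $y$ this system has a solution $\sigma=\Gamma(y,\nu)$ with $\Gamma(y,0)=y$. It is defined for $\nu$ in a fixed product of balls and is smooth in all its arguments. Equation \eqref{eq:pfaff} says in particular that $\partial\Gamma_j/\partial\nu_l=0$ for $l\ne j$. Hence $\Gamma_j$ depends only on $y$ and $\nu_j$, which gives the first property.

\emph{Step 3: Values and slopes.}
Suppose that $\sigma_j=\Gamma_j(y,\nu_j)$ for all $j$. The points $x$, $(x_j,\hat y_{-j})$ and $\hat y$ lie on one leaf, at the parameters $\nu$, $(\nu_j,0)$ and $0$. Since $df$ vanishes on $N$, this proves \eqref{eq:value}.

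Now move along the leaf from $\hat y$ to $(x_j,\hat y_{-j})$ by changing only $\nu_j$. The velocity $a$ lies in $N_j$. The derivative of the covector $f_{-j}$ along this path is $b\mapsto M(a,b)$. It vanishes on $\ker f_{-j}$, and so it is a multiple of $f_{-j}$. The direction of $f_{-j}$ is therefore constant along the path, which proves \eqref{eq:slope}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:qsc}}\label{app:qsc}

Fix $\gamma\le1/4$ and a regular point. We first show that Steps 2--4 of Algorithm~\ref{alg} work for all data in some neighborhood of this point, which does not depend on $\eps$.

\emph{Surrogate phase.}
Choose $R$ so that the maps $\Gamma_j$ are defined around $\{\|y\|_\infty\le2R\}$. When $x=x^\circ$, the map $T$ in \eqref{eq:T} is identically zero. So in a small enough neighborhood it satisfies the hypotheses of Lemma~\ref{lem:zoom}. Its fixed point $y^*$ satisfies the equations of Proposition~\ref{prop:sur}. Write $\hat y$ for the corresponding surrogate. Then $z^0=\hat y+O(\sqrt\eps)$.

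As the neighborhood shrinks, $\hat y\to x^\circ$ and $\tau_j\to1$ uniformly. We may thus assume that $|\tau_j-1|\le1/(2k)$.

\emph{Correction phase.}
The derivatives of \eqref{eq:T2} are
\begin{align*}
\partial T'_j/\partial a_j&=1-f_j(z)e_j,\\
\partial T'_j/\partial a_l&=\big(f_l(x_j,z_{-j})-f_l(z)\big)e_l,\qquad l\ne j.
\end{align*}
They vanish when $x=z=x^\circ$ and $r=r^\circ$. After shrinking the neighborhood again, $T'$ is $\gamma$-Lipschitz on a fixed ball around $0$ for all small $\eps$. By \eqref{eq:value}, $T'(0)=O(\sqrt\eps)$. So Lemma~\ref{lem:zoom} applies with a public radius of order $\sqrt\eps$.

Let $a^*$ be the fixed point and $z^*=z(a^*)$. Then $z^*=\hat y+O(\sqrt\eps)$. Put $\chi_j=f_j(\hat y)(z_j^*-\hat y_j)$. Taylor's formula, together with \eqref{eq:value} and \eqref{eq:slope}, gives
\begin{align}
f(z^*)&=f(x)+\textstyle\sum_l\chi_l+O(\eps),\label{eq:tay}\\
f(x_j,z^*_{-j})&=f(x)+\tau_j\textstyle\sum_{l\ne j}\chi_l+O(\eps).\nonumber
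\end{align}
The two left sides are equal because $a^*$ is a fixed point. Therefore
\begin{align*}
\chi_j=(\tau_j-1)\textstyle\sum_{l\ne j}\chi_l+O(\eps).
\end{align*}
This implies $\|\chi\|_\infty\le\frac12\|\chi\|_\infty+O(\eps)$, so $\chi=O(\eps)$. By \eqref{eq:tay}, $f(z^*)=f(x)+O(\eps)$. The last iterate is within $\eps$ of $a^*$, so the output also has error $O(\eps)$.

\emph{Localization.}
Take a compact set of regular points with probability at least $1-\gamma$. Cover it by finitely many of the open neighborhoods just constructed. Choose a grid so fine that each cell meeting the compact set lies in one of them, and assign to the cell the corresponding base point.

\emph{Cost.}
Announcing the cell costs $O(1)$. Cells without a base point contribute at most $\gamma D\log(1/\eps)+O(1)$ to the expected cost. On the other cells, by \eqref{eq:cost}, party $j$ publishes at most
\begin{align*}
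\beta(\gamma)\Big(\frac{\rho_j-1}2+\frac12\Big)\log\frac1\eps+O(1)
\end{align*}
nats. For small enough $\gamma$ this gives the stated bound.

The view of $\V\setminus\K_j$ is determined by its own data, which are independent of $S_{\K_j}$, and by the symbols that party $j$ publishes. The joint cell determines how many symbols there are. So $L(\K_j)$ is at most their entropy, which obeys the same bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

If some bond has rank at least $3$, Theorem~\ref{thm:lower} shows that one of its sides leaks at least $(3/2-o(1))\log(1/\eps)$. This proves that (a) implies (b). It also proves the last claim, once the equivalence is established.

\subsection{Condition (b) implies condition (c)}

We work where all $f_i$ are nonzero. By \eqref{eq:kernel}, for every bond $(\K,\K')$,
\begin{align}\label{eq:vanish}
M=0\quad\text{on }\ker f_\K\times\ker f_{\K'}.
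\end{align}

\emph{Step 1: The form of the Hessian.}
Since $\G$ is 2-connected, each single node is one side of a bond. So for $a\in\ker f_i$, the restriction of $M(a,\cdot)$ to the other nodes equals $\mu_i(a)f_{\V\setminus\{i\}}$, with $\mu_i$ linear. Extend $\mu_i$ linearly to $\R^{d_i}$.

For $i\ne j$, let $M_{ij}$ be the corresponding block of the Hessian. The form $M_{ij}-\mu_i\otimes f_j-f_i\otimes\mu_j$ vanishes if its first argument lies in $\ker f_i$ or its second lies in $\ker f_j$. Hence
\begin{align*}
M_{ij}=\mu_i\otimes f_j+f_i\otimes\mu_j+m_{ij}\,f_i\otimes f_j
\end{align*}
for scalars $m_{ij}=m_{ji}$.

Let $i,j,k,l$ be distinct nodes. Call the pairing $ij|kl$ \emph{linked} if there are disjoint paths from $i$ to $j$ and from $k$ to $l$. Two such paths extend to a bond, by attaching the remaining nodes one at a time to a side they are adjacent to. For each node $v$ choose $a_v$ with $f_va_v=1$. Applying \eqref{eq:vanish} to $a_i-a_j$ and $a_k-a_l$ shows that, if $ij|kl$ is linked,
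\begin{align}\label{eq:four}
m_{ik}+m_{jl}=m_{il}+m_{jk}.
\end{align}

By Menger's theorem, two disjoint paths join $\{i,j\}$ to $\{k,l\}$. So $ik|jl$ or $il|jk$ is linked. By symmetry, at least two of the three pairings are linked. Therefore all three sums
\begin{align*}
m_{ij}+m_{kl},\qquad m_{ik}+m_{jl},\qquad m_{il}+m_{jk}
\end{align*}
are equal, and \eqref{eq:four} holds for all distinct $i,j,k,l$.

It follows that $t_i=(m_{ij}+m_{ik}-m_{jk})/2$ does not depend on $j$ and $k$, and that $m_{ij}=t_i+t_j$. Replacing $\mu_i$ by $\mu_i+t_if_i$ gives
\begin{align}\label{eq:form}
M_{ij}=\mu_i\otimes f_j+f_i\otimes\mu_j,\qquad i\ne j.
\end{align}
A solution of the homogeneous version of \eqref{eq:form} has $\mu_i=b_if_i$ with $b_i+b_j=0$ for all $i\ne j$, and so is zero. Thus the $\mu_i$ are unique, and they depend smoothly on $s$.

\emph{Step 2: Integration.}
Regard $\theta_i=f_i\,ds_i$, $\mu_i$ and $\mu=\sum_i\mu_i$ as one-forms. By \eqref{eq:form},
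\begin{align*}
d\theta_i=\sum_{j\ne i}(\theta_j\wedge\mu_i+\mu_j\wedge\theta_i)=\mu\wedge\theta_i+df\wedge\mu_i.
\end{align*}
On a level set of $f$ this reads $d\theta_i=\mu\wedge\theta_i$. Differentiating gives $d\mu\wedge\theta_i=0$ there, for every $i$. Since $n\ge4$, the forms $\theta_1,\theta_2,\theta_3$ are independent on the level set. A two-form divisible by three independent one-forms is zero. So $d\mu=0$ on each level set.

Apply the Poincar\'e lemma, with the level $c$ as a smooth parameter. Locally $\mu=d\psi$ on the level sets. Then $e^{-\psi}\theta_i$ is closed on the level sets, so it equals $-dg_i$ there for a smooth function $g_i$.

Choose local coordinates that include $s_i$ and $f$. The derivatives of $g_i$ in all other coordinates vanish, so $g_i=g_i(s_i,c)$, with $\partial_{s_i}g_i=-e^{-\psi}f_i$. Since $\sum_i\theta_i=df$, the sum of the $g_i$ depends only on $c$. Subtracting it from $g_1$, we obtain
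\begin{align}\label{eq:root}
\sum_ig_i\big(s_i,f(s)\big)=0.
\end{align}
Differentiating \eqref{eq:root} with respect to $s_1$ gives $\sum_i\partial_cg_i=e^{-\psi}>0$.

Finally, add to the $g_i$ linear functions of $c$ that sum to zero, so that all $\partial_cg_i$ are equal at the base point. They are then positive nearby. Their antiderivatives in $c$ are the required $F_i$.

\subsection{Condition (c) implies condition (a)}

Fix $\gamma\le1/4$ and a point $s^\circ$ as in (c). Put $g_i=\partial_cF_i$, scaled by a common factor so that $\sum_i\partial_cg_i=1$ at the base point. For $s$ near $s^\circ$, the map
\begin{align*}
T(c)=c-\sum_ig_i(s_i,c)
\end{align*}
is $\gamma$-Lipschitz within some distance $2R$ of $c^{(0)}=f(s^\circ)$. Its fixed point $f(s)$ lies within $R$ of $c^{(0)}$.

Let $R_t=(2\gamma)^tR$ and $\Delta_t=\gamma R_t/n$. In round $t$, node $i$ rounds $g_i(s_i,c^{(t)})/\Delta_t$ to the nearest integer $z_i$. If $|c^{(t)}-f(s)|\le R_t$, then $|\sum_iz_i|\le3n/\gamma$. So a secure sum modulo $q=\lceil7n/\gamma\rceil$ recovers $\sum_iz_i$ exactly. The update
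\begin{align*}
c^{(t+1)}=c^{(t)}-\Delta_t\sum_iz_i
\end{align*}
is within $\gamma R_t$ of $T(c^{(t)})$, and hence within $R_{t+1}$ of $f(s)$.

By Section~\ref{sec:share}, each round adds at most $\log q$ to $L(\K)$, for every connected $\K$. Localize as in Appendix~\ref{app:qsc}. The resulting exponent is at most
\begin{align*}
\frac{\log\lceil7n/\gamma\rceil}{\log(1/(2\gamma))}+\gamma D,
\end{align*}
which tends to $1$ as $\gamma\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

We use the following theorem of Hirt and Maurer \cite{hm}. Consider a complete network of secure channels, and a family of coalitions no two of which cover all nodes. Then every function on finite domains, with a separate output for each node, can be computed with perfect privacy against each passive coalition in the family. We take the coalitions $\V_c$ with $d_{\V_c}<D/2$.

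To run such a protocol on $\G$, replace each message from $i$ to $j$ by a secure sum. Node $i$ enters the message, node $j$ enters a fresh uniform pad, and all other nodes enter zero. Node $j$ then subtracts its pad from the total. If a connected set $\K$ contains both $i$ and $j$, its complement learns only a uniform value. Otherwise the complement already knows the message in the complete network. So, for every connected $\K$ with $d_\K>D/2$, the view of $\V\setminus\K$ can be generated from its own inputs and outputs.

\emph{The protocol.}
Let $m=\lceil\eps^{-1/2}\rceil$ and $\delta=1/m$. Node $i$ rounds $s_i$ to the nearest point $\tilde s_i$ of $\delta\Z^{d_i}$, and draws $\omega_i$ uniformly from $\Z_m$. Define
\begin{align*}
\omega=1+\delta\,\Big(\sum_i\omega_i\bmod m\Big)\in[1,2).
\end{align*}
\begin{enumerate}
\item A first private computation takes the inputs $(\tilde s_i,\omega_i)$. It gives node $i$ the vector $p_i$ obtained by rounding $\omega f_i(\tilde s)$ to $\delta\Z^{d_i}$.
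\item Node $i$ rounds $p_i(s_i-\tilde s_i)/\delta^2$ to an integer $z_i$, which is $O(m)$. The nodes mask these integers as in Section~\ref{sec:share}, with a modulus $q=O(m)$ large enough to recover their sum. They do not publish the masked values $z_i'$.
\item A second private computation takes the inputs $(\tilde s_i,\omega_i,z_i')$. It gives all nodes the number $Y$ obtained by rounding $f(\tilde s)+\delta^2\omega^{-1}\sum_iz_i$ to $\delta^2\Z$.
\end{enumerate}
By Taylor's formula, $Y=f(s)+O(\delta^2)=f(s)+O(\eps)$.

\emph{Connected sets with $d_\K\le D/2$.}
Give the adversary all inputs and all randomness of both private computations. The $\omega_i$ are independent of the data. The masked values in $\K$ are uniform subject to their sum. Hence
\begin{align*}
L(\K)\le d_\K\log(m+1)+\log q=\frac{d_\K+1}2\log\frac1\eps+O(1).
\end{align*}

\emph{Connected sets with $d_\K>D/2$.}
Put $\V_c=\V\setminus\K$ and $P=(p_i)_{i\in\V_c}$, and write $H$ for Shannon entropy. By the privacy of both computations,
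\begin{align*}
L(\K)\le H(P)-H\big(P\,\big|\,S,(\omega_i)_{i\in\V_c}\big)+H(Y).
\end{align*}
Counting values gives $H(P)\le(D-d_\K)\log m+O(1)$ and $H(Y)\le2\log m+O(1)$.

Given $S=s$ and $(\omega_i)_{i\in\V_c}$, the factor $\omega$ is uniform on $m$ values. If $f_{\V_c}(s)\ne0$, then for small $\eps$ the number of values of $\omega$ that give the same $P$ is bounded by a constant depending on $s$. The conditional entropy of $P$ at such an $s$ is therefore $(1-o(1))\log m$. This covers almost every $s$, and entropy is nonnegative. Fatou's lemma now gives
\begin{align*}
H\big(P\,\big|\,S,(\omega_i)_{i\in\V_c}\big)\ge(1-o(1))\log m.
\end{align*}
We conclude that
\begin{align*}
L(\K)\le\Big(\frac{D-d_\K+1}2+o(1)\Big)\log\frac1\eps,
\end{align*}
which completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{adqsp} Q. Li, J. S. Gundersen, M. Lopuha\"a-Zwakenberg, and R. Heusdens, ``Adaptive differentially quantized subspace perturbation (ADQSP): A unified framework for privacy-preserving distributed average consensus,'' arXiv:2312.07947, 2023.

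\bibitem{beimel} A. Beimel, ``On private computation in incomplete networks,'' \emph{Distrib. Comput.}, vol.~19, 2007.

\bibitem{subspace} Q. Li, R. Heusdens, and M. G. Christensen, ``Privacy-preserving distributed optimization via subspace perturbation: A general framework,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{yu} W. Yu, J. S. Gundersen, R. Heusdens, and Q. Li, ``When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds,'' arXiv:2601.13001, 2026.

\bibitem{ck} B. Chor and E. Kushilevitz, ``A zero-one law for Boolean privacy,'' \emph{SIAM J. Discrete Math.}, vol.~4, 1991.

\bibitem{kush} E. Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, vol.~5, 1992.

\bibitem{bcko} R. Bar-Yehuda, B. Chor, E. Kushilevitz, and A. Orlitsky, ``Privacy, additional information, and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

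\bibitem{abelson} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol.~27, 1980.

\bibitem{chen} P. Chen, ``A lower bound for the dimension of the message space of the decentralized mechanisms realizing a given goal,'' \emph{J. Math. Econom.}, vol.~21, 1992.

\bibitem{hr} L. Hurwicz and S. Reiter, \emph{Designing Economic Mechanisms}. Cambridge Univ. Press, 2006.

\bibitem{lt} Z.-Q. Luo and J. N. Tsitsiklis, ``On the communication complexity of distributed algebraic computation,'' \emph{J. ACM}, vol.~40, 1993.

\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.

\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.

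\bibitem{bw} M. Braverman and O. Weinstein, ``A discrepancy lower bound for information complexity,'' \emph{Algorithmica}, vol.~76, 2016.

\bibitem{hormander} L. H\"ormander, ``Oscillatory integrals and multipliers on $FL^p$,'' \emph{Ark. Mat.}, vol.~11, 1973.

\bibitem{leontief} W. Leontief, ``Introduction to a theory of the internal structure of functional relationships,'' \emph{Econometrica}, vol.~15, 1947.

\bibitem{gorman} W. M. Gorman, ``The structure of utility functions,'' \emph{Rev. Econom. Stud.}, vol.~35, 1968.

\bibitem{schellekens} D. H. M. Schellekens, T. Sherson, and R. Heusdens, ``Quantisation effects in PDMM: A first study for synchronous distributed averaging,'' in \emph{Proc. ICASSP}, 2017.

\bibitem{eds} R. L. Bryant, S. S. Chern, R. B. Gardner, H. L. Goldschmidt, and P. A. Griffiths, \emph{Exterior Differential Systems}. Springer, 1991.

\bibitem{hikr} S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, ``Best possible information-theoretic MPC,'' in \emph{Proc. TCC}, 2018.

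\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton Univ. Press, 1993.

\bibitem{hm} M. Hirt and U. Maurer, ``Player simulation and general adversary structures in perfect multiparty computation,'' \emph{J. Cryptology}, vol.~13, 2000.

\end{thebibliography}
\end{document}
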